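# Online Trading Against Threshold Strategies: Two Shares for Each Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax regret of online trading against the best threshold strategy in hindsight. Such a strategy is long one share while the price is below a fixed level, and short one share otherwise. Prices are arbitrary numbers in $[0,1]$, and the trader may hold at most $L$ shares. For $2k<L<2k+2$, the regret over $n$ rounds has the order of the $k$ times iterated logarithm of $n$. At $L=2k+2$ it is the square root of this quantity, up to a logarithmic factor. With no limit on the position, the regret is still unbounded. It equals $(2\kappa+o(1))\ln^*n$, where $\kappa$ is the expected maximal local time of Brownian motion in the unit interval. The same result measures the failure of the Barlow–Yor inequality for bounded martingales in discrete time.

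## 1. Introduction

Competitive analysis compares a trading algorithm with the best strategy from some class, chosen after the prices are known. This approach, which goes back to Cover (1991), needs no statistical model of the market.

V'yugin and Trunov (2012) applied it to one stock with prices $S_i\in[0,1]$. A trader who holds $M_i$ shares in round $i$ gains $M_i\Delta S_i$, where $\Delta S_i=S_i-S_{i-1}$. A stationary strategy holds $D(\mathbf x_i)$ shares, where $\mathbf x_i$ is a signal. From calibrated forecasts they built a one-share trader who asymptotically matches every continuous $D$ with $\|D\|_\infty\le1$.

In their Section 6 they also exhibit a discontinuous rule that earns at least twice the trader's expected gain. However, the $i$th price change in that example has size $2^{-(i+1)}$, so both total gains stay bounded. The long-run cost of a discontinuity is left open. We ask: *how many shares make up for one discontinuity, and what regret then remains?*

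If the market chooses the signals freely, no fixed number of shares is enough (Section 2). We therefore take the signal that is always available, the current price. The basic discontinuous rule is then "buy low, sell high":
$$
D_\theta(s)=\begin{cases}1&\text{if }s<\theta,\\-1&\text{otherwise,}\end{cases}
\qquad
G_n(\theta)=\sum_{i=1}^nD_\theta(S_{i-1})\Delta S_i .
$$
Let $S_0=1/2$, and define the minimax regret
$$
R_n(L)=\inf_{M}\ \sup_{S_1,\dots,S_n}\Big(\sup_{0\le\theta\le1}G_n(\theta)-\sum_{i=1}^nM_i\Delta S_i\Big),
$$
where the infimum is over online strategies with $|M_i|\le L$.

Our main results, Theorem 7 (Section 5) and Theorem 8 (Section 6), show that the factor two is the first step of an infinite staircase. Write $\ln^{(k)}$ for the $k$th iterate of the logarithm, with $\ln^{(0)}n=n$. Write $\ln^*n$ for the least $k$ such that $\ln^{(k)}n\le1$.

| Position limit | $R_n(L)$ |
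|---|---|
| $0<L<2$ | $\Theta(n)$ |
| $2<L<4$ | $\Theta(\ln n)$ |
| $4<L<6$ | $\Theta(\ln\ln n)$ |
| $2k<L<2k+2$ | $\Theta(\ln^{(k)}n)$ |
| $L=2k+2$ | $(\ln^{(k)}n)^{1/2+o(1)}$ |
| $L=\infty$ | $(2\kappa+o(1))\ln^*n$ |

The upper bounds are achieved by deterministic strategies that know $n$. The lower bounds use random prices that ignore the trader, so they also hold for the expected regret of randomized traders.

That bisection defeats online learning of thresholds has been known since Littlestone (1988). The closest work to ours is that of Azar, Fiat and Fusco (2022) on bilateral trade. There, sublinear regret becomes possible exactly when the learner's gain is multiplied by two, and it is then $\sqrt n$ up to a logarithmic factor. Our case $L\le2$ is an analogue of their result. We use three devices that appear in their proofs: nested intervals, bracketing a threshold between two grid points, and running two copies of a hard instance. On their own, these devices give $O(\sqrt{n\ln n})$ for $L>2$ and no lower bound. Our contribution is a pair of matching recursions that determine the regret beyond two shares.

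Chakraborty and Kearns (2011) showed how contrarian trading profits from bounded prices, an effect we use through identity (2) below. Abernethy and Kale (2013) obtained square-root regret against a finite family of market-making strategies. Koolen and Vovk (2014) studied guarantees relative to one purchase and one sale chosen in hindsight. Running exponential weights on several scales is a known technique; see Gaillard and Gerchinovitz (2015).

The gain $G_n(\theta)$ is, up to a bounded term, the discrete local time of pathwise stochastic calculus (see Davis, Obłój and Siorpaes, 2018). Barlow and Yor (1981) bounded the maximal local time of a continuous martingale in terms of its quadratic variation. Theorem 8 shows that no such bound holds for the discrete local time, and gives the exact growth rate for martingales in $[0,1]$. We have not found this fact in the literature.

Section 3 constructs the hard markets, and Section 4 constructs the trading strategy. Sections 5 and 6 show that they match.

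## 2. Preliminaries

The game has perfect information and follows the protocol in Figure 1.

> **Trading protocol with position limit $L$.**
>
> **FOR** $i=1,\dots,n$
>
> *Trader* chooses a position $M_i\in[-L,L]$.
>
> *Stock Market* chooses the next price $S_i\in[0,1]$.
>
> The capital of *Trader* changes by $M_i\Delta S_i$.
>
> **ENDFOR**

*Figure 1: The trading game. For $L=\infty$, any real position is allowed.*

The *overshoot* of a step from $s$ to $y$ over the level $\theta$ is
$$
\lambda_\theta(s,y)=\begin{cases}(y-\theta)^+&\text{if }s<\theta,\\(\theta-y)^+&\text{if }s\ge\theta.\end{cases}
$$
Put $\Lambda_n(\theta)=\sum_{i=1}^n\lambda_\theta(S_{i-1},S_i)$ and $\Lambda_n^*=\sup_\theta\Lambda_n(\theta)$. Checking the two cases gives $D_\theta(s)(y-s)=2\lambda_\theta(s,y)+|s-\theta|-|y-\theta|$. Summation gives the discrete Tanaka formula
$$
G_n(\theta)=2\Lambda_n(\theta)+|S_0-\theta|-|S_n-\theta|. \tag{1}
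$$
Thus the best threshold earns $2\Lambda_n^*$, up to an error of at most $1$. Telescoping also gives
$$
\sum_{i=1}^n(1-2S_{i-1})\Delta S_i=\sum_{i=1}^n(\Delta S_i)^2+S_n(1-S_n)-S_0(1-S_0). \tag{2}
$$

We can now see why free signals must be excluded. Fix an even $N>L$, and let the price be a simple random walk with step $1/N$, reflected at $0$ and $1$. Let each signal be the midpoint of the interval of thresholds that have predicted all earlier moves correctly. Some threshold on the signal then earns $n/N$. *Trader* gains in expectation only at reflections, whose expected total size is at most $n/N^2$ by (2). So the regret is linear.

We use two standard inequalities (see Cesa-Bianchi and Lugosi, 2006). First, let $C^1,\dots,C^N$ be strategies with positions in $[-P,P]$. Let $\bar C_i$ be the average of the $C_i^j$ with weights proportional to $\exp(\eta\sum_{t<i}C_t^j\Delta S_t)$. Hoeffding's lemma gives
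$$
\max_j\sum_{i=1}^nC_i^j\Delta S_i\le\sum_{i=1}^n\bar C_i\Delta S_i+\frac{\ln N}{\eta}+\frac{\eta P^2}{2}\sum_{i=1}^n(\Delta S_i)^2. \tag{3}
$$
Second, let $\beta_1,\dots,\beta_T\in\{0,1\}$ have conditional means in $[p_1,p_2]$ given the past, where $Tp_2\le m$. Chernoff's bound gives, for $0<t\le m$,
$$
\Pr\Big\{\sum_j\beta_j\notin[Tp_1-t,\ Tp_2+t]\Big\}\le2e^{-t^2/(3m)}. \tag{4}
$$

Finally, let $B$ be a Brownian motion started at $1/2$ and stopped at its exit time $\sigma$ from $(0,1)$. Let $\ell_t^x$ be its local time, that is, its jointly continuous occupation density. Define
$$
\ell^*=\max_x\ell_\sigma^x,\qquad\kappa=E\ell^*.
$$
The Barlow–Yor inequality $E(\ell^*)^p\le C_pE\sigma^{p/2}$ shows that $\ell^*$ has finite moments. For Tanaka's formula and the Burkholder–Davis–Gundy inequality, see Revuz and Yor (1999).

## 3. Fair markets with large overshoots

A *fair step* from $s$ to $\{a,b\}$, where $a<s<b$, goes to $b$ with probability $(s-a)/(b-a)$ and to $a$ otherwise. A *path* is a sequence of fair steps in $[0,1]$ that starts at $1/2$ and ends on reaching $0$ or $1$.

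A *series* generates $m$ paths in turn. The two targets of each step are determined by all earlier steps, including those of earlier paths. The *length* of the series is its total number of steps, and is required to have finite mean. Its *score* is the supremum over $\theta$ of the sum of the overshoots of all its steps. By optional stopping, each path ends at $1$ with probability $1/2$, given the earlier paths.

For a fixed $\theta$, formula (1) shows that a path has expected overshoot at most $1/4$. The next theorem, which underlies all our lower bounds, shows that a level chosen in hindsight can collect much more. Call integers $(u,m)$ *admissible* if $u\ge16$, $m\ge3$ and $m\ge9u^2\ln m$. Write $\exp^{(k)}$ for the $k$th iterate of the exponential.

**Theorem 1.** *Let $(u,m)$ be admissible, let $k\ge0$, and let $n\ge\exp^{(k)}(125m\ln u)$. There is a series of $m$ paths that, with probability at least $1-2m^{-2}$, has length at most $n/5$ and score at least*
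$$
\Big(1-\frac{12}{u}\Big)(k+1)\frac m2 .
$$

*Proof.* Call a series of $m$ paths *$\rho$-rich* if its score is at least $\rho m/2$ with probability at least $1-m^{-2}$. We first show, in Proposition 2, how to increase $\rho$ by almost one, and then iterate. The idea is to end each path with a long jump across the eventual level. Before jumping, the price wanders near that level, and its small steps are replaced by paths of a rich series.

**Proposition 2.** *Let $(u,m)$ be admissible and $m'=(u-5)mu^{24m}$. Given a $\rho$-rich series of $m'$ paths with expected length $h$, one can construct a $(1-6/u)(\rho+1)$-rich series of $m$ paths with expected length at most $2m'h$.*

*Proof.* Put
$$
W=u^{6m},\qquad K=W^4,\qquad w=\frac1{2uK},\qquad\zeta=Ww,\qquad T=(u-3)m .
$$
Thus $m'=(u-5)mK$. The points $1/2+jw$, $0\le j\le W$, are called *sites*.

**The skeleton.** We maintain an interval $J$, initially $[1/2,1/2+\zeta]$, and write $|J|$ for its length divided by $w$. The price moves in *epochs* of the following form.

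1. Mark at each end of $J$ a closed *strip* of length $\lceil|J|/u\rceil w$. The interval $[a,b]$ between the strips is the *window*.
2. If the price is below $a$, make a fair step to $\{0,a\}$. If it is above $a$, make a fair step to $\{a,1\}$. Landing at $0$ or $1$ here is a *miss*.
3. From a site $x\in(a,b)$, make an *ordinary* fair step to $\{x-w,x+w\}$. From $a$, make a fair step to $\{0,a+w\}$, and from $b$, to $\{b-w,1\}$. These last two kinds of step are *trials*. A trial that lands at $0$ or $1$ is a *jump*. Continue until a jump occurs or $K$ trials pass without one. In the latter case the epoch is *quiet*.
4. Replace $J$ by the left strip after a jump to $0$, by the right strip after a jump to $1$, and by the window after a quiet epoch. After a jump, the next path starts at $1/2$.

The epochs stop after a miss, after the $m$th jump, or after epoch $T$, whichever comes first. Each unfinished or remaining path then ends with one fair step to $\{0,1\}$.

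While $|J|\ge u$, a quiet epoch multiplies $|J|$ by at least $1-4/u\ge e^{-8/u}$, and a jump multiplies it by at least $1/u$. Hence, at all times,
$$
|J|\ge u^{6m}e^{-8m}u^{-m}\ge u^m, \tag{5}
$$
and the construction is well defined.

**Substitution.** Give each inner site $x$ an independent copy of the given series, mapped affinely onto $[x-w,x+w]$. Replace the first $m'$ ordinary steps from $x$ by the successive paths of this copy. Each such path ends at either neighbour of $x$ with conditional probability $1/2$, so the law of the skeleton is unchanged. The result is a series of $m$ paths. We may regard each copy as sampled in full in advance and revealed step by step.

Every skeleton step has size at least $w$, and the squared steps of a path have expected sum $1/4$. So the skeleton has expected length at most $m/(4w^2)\le m'^2$. Since $h\ge m'\ge W$, the new series has expected length at most $m'^2+Wh\le2m'h$.

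To estimate the score, we need to count ordinary steps.

**Lemma 3.** *Start a simple random walk at $0$ on $\{0,\dots,W'\}$, where $2\le W'\le W$, with reflection at both ends. Stop it just after its $K$th reflection. The number $V$ of steps made from a given inner point $x$ satisfies*
$$
\Pr\{V<(1-1/u)K\}\le4u^2W/K .
$$

*Proof.* The mean time between reflections is $W'$, so the stopping time $\tau$ has mean at most $KW$. Let $X_t$ be the walk. Let $V_t$ and $Q_t$ count the steps from $x$ and the reflections among the first $t$ steps. Then
$$
Y_t=|X_t-x|-x-V_t+Q_t
$$
is a martingale with $Y_0=0$ and increments bounded by $1$. Hence $EY_\tau^2\le KW$. If $V<(1-1/u)K$, then $Y_\tau>K/u-W\ge K/(2u)$. Chebyshev's inequality finishes the proof. △

We return to the proposition and exclude four bad events.

(a) *A miss occurs.* In one epoch this has probability at most $\zeta/(1/2-\zeta)\le4\zeta$. The total probability is at most $4\zeta T\le2m/W^3$.

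(b) *Some copy has score below $\rho m'/2$ before scaling.* This has probability at most $W/m'^2\le W^{-2}$.

(c) *In some quiet epoch, fewer than $(1-1/u)K$ ordinary steps are made from some inner site of the window.* Each trajectory of a quiet epoch is at most as likely as the same trajectory of the reflected walk. By Lemma 3, the probability is at most $TW\cdot4u^2W/K\le4u^3m/W^2$.

(d) *The number of jumps is atypical.* A trial is a jump with probability between $2w/(1+2\zeta)$ and $2w/(1-2\zeta)$. Put $y=1/(u(1+2\zeta))$. An epoch without a miss ends in a jump with a conditional probability $p$ satisfying
$$
\frac{1-1/u}{u}\le y-\frac{y^2}2\le1-e^{-y}\le p\le\frac1{u(1-2\zeta)}\le\frac{1+1/u}{u}.
$$
For $t\le T$, let $\beta_t$ indicate a jump in epoch $t$. If that epoch is not run or has a miss, let $\beta_t$ instead be an independent coin with mean $1/u$. The bad event is that $\nu=\sum_t\beta_t$ lies outside $[(1-5/u)m,(1-1/u)m]$. By (4), its probability is at most $2e^{-m/(3u^2)}\le2m^{-3}$.

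The four probabilities sum to at most $7u^3m/W^2+2m^{-3}\le m^{-2}$. Suppose that none of the events occurs. Since $\nu<m$, all $T$ epochs are run. Exactly $\nu$ of them end in jumps, and at least $(u-4)m$ are quiet.

By (5), there is a site $x$ such that $[x-w,x+w]$ lies in the interior of the final $J$. Rule 4 ensures that every jump crosses this whole interval. So at each of its levels, the jumps contribute an overshoot of at least
$$
\nu(1/2-\zeta)\ge(1-6/u)m/2 .
$$
The site $x$ is also an inner site of the window of every quiet epoch. The number of ordinary steps from $x$ is therefore at least $(u-4)m(1-1/u)K\ge m'$. Thus the copy at $x$ is used in full, and it adds at least
$$
2w\cdot\rho m'/2=(1-5/u)\rho m/2
$$
to the score. The two contributions come from different steps, and all overshoots are nonnegative. Adding them proves the proposition. △

We now complete the proof of Theorem 1. The iteration starts from a bisection series of $m$ paths. Put $\zeta=1/(2m^3)$ and $J=(1/2,1/2+\zeta]$. Each path first makes a fair step to $\{0,z\}$, where $z$ is the midpoint of $J$. From $z$ it makes a fair step to $\{0,1\}$. We keep the right half of $J$ if this second step goes up, and the left half if it goes down.

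With probability at least $1-2\zeta m=1-m^{-2}$, all first steps reach their midpoints. Every second step then overshoots each level of the final $J$ by at least $1/2-\zeta$. This series is $(1-m^{-3})$-rich and has length at most $2m$, which settles $k=0$.

For $k\ge1$, put $u_j=2^ju$, $m_0=m$ and $m_{j+1}=(u_j-5)m_ju_j^{24m_j}$. Since $m_{j+1}\ge8m_j^2$, all pairs $(u_j,m_j)$ are admissible. Take the bisection series of $m_k$ paths, and apply Proposition 2 for $j=k-1,\dots,0$. We obtain a $\rho$-rich series of $m$ paths with
$$
\rho\ge(k+1)\prod_{j=0}^k(1-6/u_j)\ge(k+1)(1-12/u).
$$
Its expected length is at most $2m_k\prod_{j=1}^k(2m_j)\le m_k^3$. So the length exceeds $m_k^4$ with probability at most $1/m_k\le m^{-2}$.

Finally, $\ln(m_{j+1}^5)\le125m_j\ln u_j\le m_j^5$. Hence $m_k^5\le\exp^{(k)}(125m\ln u)\le n$, and $m_k^4\le n/5$. △

## 4. Competing with threshold strategies

Fix $n$, and in this section allow any initial price in $[0,1]$. Call a pair $(L,r)$ *attainable* if some Borel strategy with $|M_i|\le L$ guarantees
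$$
2\Lambda_n^*\le\sum_{i=1}^nM_i\Delta S_i+r\qquad\text{for all }S_0,\dots,S_n\in[0,1].
$$
By (1), this implies $R_n(L)\le r+1$.

**Theorem 4.** *Let $0<\epsilon\le1$. The following pairs are attainable.*

- *For $k\ge1$ and $n\ge\exp^{(k)}(1)$,*
$$
L=2k(1+\epsilon)^k,\qquad r=2+6L\epsilon^{-1}\big(\ln^{(k)}n+k\big). \tag{6}
$$
- *For $n\ge2$,*
$$
L=2e^\epsilon\ln^*n,\qquad r=2+50L/\epsilon. \tag{7}
$$

*Proof.* Both strategies are obtained by repeating one transformation.

**Lemma 5.** *If $(L,r)$ is attainable, $N\ge2$ is an integer and $0<\epsilon\le1$, then*
$$
\Big((1+\epsilon)(L+2),\ \ \frac rN+\frac{3(L+2)\ln N}{\epsilon}\Big)
$$
*is attainable.*

*Proof.* Divide $[0,1]$ into $N$ equal cells. Fix a cell $I=[a,b]$ and a level $\theta\in(a,b]$. The level $0$ can be ignored, since $\Lambda_n(0)=0$. Let $\pi(s)$ be the point of $I$ nearest to $s$, and let $\Lambda_n^I(\theta)$ be the overshoot sum of the sequence $\pi(S_i)$.

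We have $s<\theta$ if and only if $\pi(s)<\theta$. If $s<\theta$, then
$$
(y-\theta)^+=(\pi(y)-\theta)^++\lambda_b(s,y).
$$
If $s\ge\theta$, then
$$
(\theta-y)^+=(\theta-\pi(y))^++\lambda_a(s,y).
$$
Therefore
$$
\Lambda_n(\theta)\le\Lambda_n^I(\theta)+\Lambda_n(a)+\Lambda_n(b). \tag{8}
$$

Run the given strategy on the rescaled prices $N(\pi(S_i)-a)$. Its positions $H_i\in[-L,L]$ satisfy
$$
2\Lambda_n^I(\theta)\le\sum_{i=1}^nH_i\big(\pi(S_i)-\pi(S_{i-1})\big)+\frac rN. \tag{9}
$$

We must turn this into trading at the actual prices. Put $H_i'=L$ if $S_{i-1}<a$, put $H_i'=-L$ if $S_{i-1}>b$, and put $H_i'=H_i$ otherwise. With $d(s)=|s-\pi(s)|$, we claim that
$$
H_i\big(\pi(S_i)-\pi(S_{i-1})\big)\le H_i'\big(\pi(S_i)-\pi(S_{i-1})\big)\le H_i'\Delta S_i+L\big(d(S_i)-d(S_{i-1})\big). \tag{10}
$$
The first inequality holds because $\pi(S)$ cannot fall from $a$ or rise from $b$. The second follows from
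$$
H_i'\big(\pi(S_i)-S_i\big)\le Ld(S_i),\qquad H_i'\big(\pi(S_{i-1})-S_{i-1}\big)=Ld(S_{i-1}).
$$

Let $C_i^I=H_i'+D_a(S_{i-1})+D_b(S_{i-1})$ and $P=L+2$, so that $|C_i^I|\le P$. By (1) and (8)–(10),
$$
2\Lambda_n^*\le\max_I\sum_{i=1}^nC_i^I\Delta S_i+P+\frac rN .
$$
Combine the $N$ strategies $C^I$ by exponential weights with $\eta=2\epsilon/P$, and let *Trader* hold
$$
M_i=\bar C_i+\epsilon P(1-2S_{i-1}).
$$
Then $|M_i|\le(1+\epsilon)P$. By (2), the second term of $M_i$ pays for the last term of (3), up to $\epsilon P/4$. Hence
$$
2\Lambda_n^*\le\sum_{i=1}^nM_i\Delta S_i+\frac rN+P\Big(1+\frac\epsilon4+\frac{\ln N}{2\epsilon}\Big).
$$
The last bracket is at most $3\epsilon^{-1}\ln N$. △

Holding no shares attains $(0,2n)$. Apply the lemma with parameters $(N_k,\epsilon_k),\dots,(N_1,\epsilon_1)$, in this order. This shows that the pair
$$
L=2k\prod_{j=1}^k(1+\epsilon_j),\qquad
r=\frac{2n}{N_1\cdots N_k}+3L\sum_{j=1}^k\frac{\ln N_j}{\epsilon_jN_1\cdots N_{j-1}} \tag{11}
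$$
is attainable.

For (6), take $\epsilon_j=\epsilon$ and $N_j=\lceil\ln^{(k-j)}n\rceil$. Then $N_k=n$, $\ln N_1\le2\ln^{(k)}n$, and $\ln N_j\le2N_{j-1}$ for $j\ge2$.

For (7), take $k=\ln^*n$, $\epsilon_j=2^{-j}\epsilon$, $N_1=3$ and $N_j=3^{N_{j-1}}$. Then $N_k\ge n$, and the sum in (11) is at most
$$
\frac{\ln3}{\epsilon}\Big(2+\sum_{j\ge2}2^j3^{2-j}\Big)<\frac{16}{\epsilon}.\qquad\triangle
$$

The same strategy competes with every rule of bounded variation.

**Corollary 6.** *Let $M$ attain $(L,r)$, and let $D:[0,1]\to\mathbb R$ have bounded variation, with total decrease $V^-$. Then*
$$
\sum_{i=1}^nD(S_{i-1})\Delta S_i\le\frac{V^-}2\Big(\sum_{i=1}^nM_i\Delta S_i+r\Big)+\|D\|_\infty .
$$

*Proof.* Replace $D$ by the right-continuous step function that agrees with it at the observed prices and changes value only there. This step function has the form $c+\sum_jc_jD_{\theta_j}$, with $2\sum_jc_j^+\le V^-$. By (1), its gain is $\int_{S_0}^{S_n}D(s)\,ds+2\sum_jc_j\Lambda_n(\theta_j)$. This is at most $\|D\|_\infty+V^-\Lambda_n^*$. △

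In particular, the table in Section 1 is unchanged if the benchmark is enlarged to all monotone rules with values in $[-1,1]$.

## 5. Minimax regret under a position limit

**Theorem 7.** *Let $k\ge0$ be an integer. For all sufficiently large $n$, with positive constants $c$ and $C$ depending only on $L$, the following bounds hold.*

- *If $2k<L<2k+2$, then*
$$
c\ln^{(k)}n\le R_n(L)\le C\ln^{(k)}n .
$$
- *If $L=2k+2$, then*
$$
\frac{c\sqrt{\ln^{(k)}n}}{\ln^{(k+1)}n}\le R_n(L)\le C\sqrt{\ln^{(k)}n\cdot\ln^{(k+1)}n}.
$$

*Proof.* Write $A=\ln^{(k)}n$.

**Upper bounds.** The first upper bound is trivial for $k=0$. For $k\ge1$ it follows from (6) with a small fixed $\epsilon$.

For the second, let $0<\delta\le1$. We have a strategy with limit $2k+1$ and regret $O(A)$. Applying (6) with $k+1$, and with $\epsilon$ proportional to $\delta$, gives a strategy with limit $2k+2+\delta$ and regret $O(\delta^{-1}\ln A)$. Average them with weights $\delta/(1+\delta)$ and $1/(1+\delta)$. The average has limit $2k+2$ and regret $O(\delta A+\delta^{-1}\ln A)$. Take $\delta=\sqrt{(\ln A)/A}$.

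In both lower bounds, the prices are cut off after $n$ rounds, or kept constant if the construction ends sooner. *Trader* has expected gain zero on every fair step.

**Lower bound for $L<2k+2$.** Fix $u\ge16$ such that $(1-12/u)(2k+2)>L$. Let $m=\lfloor A/(125\ln u)\rfloor$. *Stock Market* plays the series of Theorem 1 and returns the price to $1/2$ after each path. The returns give *Trader* at most $Lm/2$. If the series has length at most $n/5$, the whole construction fits into $n$ rounds. By (1),
$$
R_n(L)\ge(1-2m^{-2})(1-12/u)(k+1)m-1-Lm/2\ge cA .
$$

**Lower bound for $L=2k+2$.** Put
$$
m=\Big\lfloor\frac A{125\ln A}\Big\rfloor,\qquad
u=\Big\lfloor\sqrt{\frac m{9\ln m}}\Big\rfloor,\qquad
w=\frac1m\Big(\frac u{312}\Big)^2 .
$$
For large $n$, Theorem 1 applies, $w<1/6$, and $mw\ge1$. Place two independent copies of its series on intervals of radius $w$ around the *centres* $1/3$ and $2/3$.

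The price first makes a fair step to $\{1/3,2/3\}$ and then moves in turns. A turn plays the next path of the copy at the current centre, followed by one more step:

- If the path ends on the side facing the other centre, this is a fair step to $\{1/3,2/3\}$.
- Otherwise, it is a deterministic return of size $w$ to the current centre.

Stop after the first turn $\tau$ at which one copy is exhausted. Then $m\le\tau<2m$.

Each turn contains a deterministic return with conditional probability $1/2$. So *Trader* gains at most $LwE\tau/2=(k+1)wE\tau$ in expectation. With probability at least $1-4m^{-2}$, both copies satisfy the conclusions of Theorem 1. The construction then fits into $n$ rounds, and the exhausted copy gives
$$
2E\Lambda_n^*\ge2(k+1)wm(1-13/u).
$$
Let $\chi_t=\pm1$ indicate the centre used in turn $t$, and let $Z_t=\chi_1+\dots+\chi_t$. Since $2m-\tau=|Z_\tau|$,
$$
R_n(L)\ge(k+1)\big(wE|Z_\tau|-26mw/u\big)-1. \tag{12}
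$$

The centre changes with probability $3w/2$ in each turn. Therefore $Y_t=\chi_{t+1}-\chi_1+3wZ_t$ is a martingale. Its increments $\xi_t$ satisfy $|\xi_t|\le2$ and have conditional variance $v=6w-9w^2\ge4w$. Expanding the fourth power gives
$$
EY_t^4\le EY_{t-1}^4+8E(Y_{t-1}^2\xi_t^2)+3E\xi_t^4 .
$$
Hence $EY_m^2=mv$ and $EY_m^4\le4(mv)^2+12mv\le16(mv)^2$. By optional stopping and Hölder's inequality,
$$
E|Y_\tau|\ge E|Y_m|\ge\frac{(EY_m^2)^{3/2}}{(EY_m^4)^{1/2}}\ge\frac{\sqrt{mw}}2 .
$$
Thus $wE|Z_\tau|\ge\sqrt{mw}/6-1$. Now (12) gives $R_n(L)\ge u/3744-O(1)$, and $u$ has order $\sqrt A/\ln A$. △

## 6. Trading without a position limit

Let $U_n$ be the supremum of $E\Lambda_n^*$ over martingales $S_0,\dots,S_n$ with values in $[0,1]$ and $S_0=1/2$. A continuous martingale of this kind is a time change of $B$, so its expected maximal local time is at most $\kappa$. The next theorem shows that the corresponding discrete quantity, $2U_n$, is asymptotically $2\ln^*n$ times larger.

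**Theorem 8.** *As $n\to\infty$,*
$$
U_n=(\kappa+o(1))\ln^*n,\qquad R_n(\infty)=(2\kappa+o(1))\ln^*n .
$$

*Proof.* **Lower bounds.** Fix $u\ge16$ and a small $w$ such that $1/w$ is an even integer. Run a simple random walk with step $w$ from $1/2$ until it reaches $0$ or $1$. Let $V_x$ be the number of steps from the inner site $x$. Assign to the inner sites, cyclically from left to right, the labels $t_x=1/u,2/u,\dots,u^2/u$. Define
$$
t^*=\max\{t_x:wV_x\ge t_x\},
$$
with $t^*=0$ if the set is empty.

Put $m_x=\lceil t_x/w\rceil$. For small $w$, every pair $(u,m_x)$ is admissible. Give each site an independent series of $m_x$ paths from Theorem 1, with $wn$ in place of $n$. We can take $k=\ln^*n-O(1)$, where the constant depends on $u$ and $w$. Substitute these paths for the first $m_x$ steps from $x$, as in Proposition 2. Cut off the resulting martingale after $n$ steps, keeping it constant if it ends sooner.

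With probability at least $1-2u^2w$, all these series satisfy the conclusions of Theorem 1. Their total length is then at most $n/5$. The walk itself has at most $n/2$ steps with probability tending to one. On these events, every series with $wV_x\ge t_x$ is used in full, so $\Lambda_n^*\ge(1-12/u)(k+1)t^*$. Since $t^*\le u$,
$$
\liminf_{n\to\infty}\frac{E\Lambda_n^*}{\ln^*n}\ge(1-12/u)\big(Et^*-2u^3w\big). \tag{13}
$$

To estimate $Et^*$, embed the walk in $B$. Given the walk, $\ell_\sigma^x$ is a sum of $V_x$ independent exponential variables with mean $w$. Also, $V_x$ is dominated by a geometric variable with mean $1/(2w)$. Therefore
$$
E(\ell_\sigma^x-wV_x)^4=O(w^4EV_x^2)=O(w^2).
$$
Summing over the sites shows that $\max_x|\ell_\sigma^x-wV_x|\to0$ in probability as $w\to0$.

Every label occurs among the $u^2$ inner sites nearest to a maximum point of the continuous function $x\mapsto\ell_\sigma^x$. With probability tending to one, all these sites have $wV_x\ge\ell^*-1/u$, and then $t^*\ge\min\{\ell^*-2/u,u\}$. Letting $w\to0$ and then $u\to\infty$, we can make the right side of (13) exceed any number below $\kappa$.

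This proves the lower bound for $U_n$. The martingale used has finitely many trajectories, so every strategy has expected gain zero against it. By (1), $R_n(\infty)\ge2E\Lambda_n^*-1$, which proves the lower bound for the regret.

**Upper bound for $U_n$.** By Skorokhod embedding for martingales (Hall and Heyde, 1980, Theorem A.1), we may write $S_i=B_{\tau_i}$. Here $0=\tau_0\le\dots\le\tau_n\le\sigma$ are stopping times of a filtration in which $B$ is a Brownian motion.

Take the pair $(L,r)$ from (7), and divide $[0,1]$ into $N$ equal cells. For a cell $I=[a,b]$, let $H_i$ be the positions in (9). Put $H(t)=H_i$ on $(\tau_{i-1},\tau_i]$ and $H(t)=0$ after $\tau_n$. Tanaka's formula gives
$$
d\pi(B_t)=\mathbf 1_I(B_t)\,dB_t+\tfrac12\,d\ell_t^a-\tfrac12\,d\ell_t^b .
$$
Consequently,
$$
\sum_{i=1}^nH_i\big(\pi(S_i)-\pi(S_{i-1})\big)\le Y_I+L\ell^*,
\qquad
Y_I=\int_0^\sigma H(t)\mathbf 1_I(B_t)\,dB_t .
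$$
The quadratic variation of this integral is at most $L^2\ell^*/N$. The Burkholder–Davis–Gundy inequality gives $EY_I^4=O(L^4N^{-2})$. Summing over the cells, we get $E\max_I|Y_I|\le CLN^{-1/4}$ with an absolute constant $C$.

At each of the $N+1$ grid points, $E\Lambda_n(a)\le1/4$ by (1). So (8) and (9) imply
$$
2U_n\le L\kappa+CLN^{-1/4}+\frac rN+N .
$$
Substituting (7) yields
$$
\limsup_{n\to\infty}\frac{U_n}{\ln^*n}\le e^\epsilon\Big(\kappa+CN^{-1/4}+\frac{50}{\epsilon N}\Big).
$$
Let $N\to\infty$ and then $\epsilon\to0$.

**Upper bound for $R_n(\infty)$.** We use backward induction with concave envelopes, as in Beiglböck and Nutz (2014). Fix $\gamma>0$, and allow prices in $X=[-\gamma,1+\gamma]$. Put $F_n=2\Lambda_n^*$. Let $F_{i-1}(S_0,\dots,S_{i-1})$ be the value at $S_{i-1}$ of the least concave majorant on $X$ of $F_i(S_0,\dots,S_{i-1},\cdot)$.

This value is the supremum of the mean of $F_i$ over one fair step or no move. Rescaling $X$ onto $[0,1]$ therefore gives $F_0(1/2)\le2(1+2\gamma)U_n$.

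Every actual price is an interior point of $X$, so the majorant has a supporting line there. Let $M_i$ be its slope. Then $F_i\le F_{i-1}+M_i\Delta S_i$. Summing and using (1), we obtain $R_n(\infty)\le2(1+2\gamma)U_n+1$. Let $\gamma\to0$. △

## 7. Conclusion

We have determined the cost of one discontinuity in a trading rule based on the price. Two shares are necessary and sufficient for sublinear regret. Between the even integers, each further pair of shares replaces the regret by its logarithm. No amount of leverage makes the regret bounded. Its optimal order is then $\ln^*n$, and by (7) this order is reached with $O(\ln^*n)$ shares.

The remaining gap is at the even integers $L=2k+2$, where the bounds of Theorem 7 differ by a factor of order $(\ln^{(k+1)}n)^{3/2}$. The hard markets use very fine price movements, and the model has no transaction costs. The results describe the limits of worst-case guarantees and make no claim about historical markets.
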